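# Optimal approximation of the maximum information gain under linear matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The information gain is a standard criterion for choosing where to measure a Gaussian process. It is monotone and submodular, so it can be maximized within a factor $1-1/e$ under any matroid constraint. This factor is optimal for general submodular functions, but the right factor for the information gain has remained unknown. In this paper, we determine it for linear matroids, which include quota, scheduling and spanning tree constraints. We relax the design problem to a trace-penalized problem over operators, solve the relaxation with a fixed point iteration, and compare the resulting Fredholm determinant with the determinant of a sample from a determinantal point process. We then show that a constant number of terms of a Fredholm series suffice to find a good sample. This gives a deterministic polynomial-time $(\alpha-\epsilon)$-approximation for every kernel, where $\alpha=0.786\ldots$ Finally, a matching hardness result shows that the ratio is optimal unless $\mathrm P=\mathrm{NP}$, and the same holds for its refinement at each signal-to-noise ratio.

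## 1 Introduction

Gaussian processes (GPs) make it easy to quantify what a set of measurements reveals: the mutual information between a GP and noisy observations of it is a log-determinant. Maximizing this *information gain* underlies sensor placement [Krause and Guestrin, 2005], Bayesian optimization [Srinivas et al., 2010] and sensor scheduling [Tzoumas et al., 2016]. The admissible sets are often described by more than a total budget. One may have a quota per region, one active sensor per time step, or one task per robot. These are matroid constraints.

Multiplicative guarantees for this problem have so far come from submodularity. The greedy algorithm achieves $1/2$ [Fisher et al., 1978], and the continuous greedy algorithm achieves $1-1/e\approx0.632$ [Călinescu et al., 2011]. On the other side, Ohsaka [2022] proved hardness only within a factor $1+10^{-10^{13}}$. This leaves open whether the determinantal structure helps, and by how much.

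In this paper, we close the gap for linear matroids. Our relaxation has a parallel in the work of Fanuel and Bardenet [2021] on likelihood inference for continuous determinantal point processes (DPPs). They exchange a Fredholm determinant for the determinant of a random sample, and solve a trace-penalized problem over positive operators with a Picard iteration. We make a similar exchange in the opposite direction: the Fredholm determinant is what we can optimize, and the sample is the design that we return.

Two difficulties arise. First, the sample must be independent in the matroid, so it is too small for concentration to apply. We account for the resulting loss through a penalty. Second, we only control an *expected determinant*, which may be carried by exponentially rare samples. Our main technical contribution is a deterministic rule that finds such a sample in polynomial time.

Section 1.1 fixes notation, and Section 2 presents the problem and earlier work. The relaxation and the rounding rule are developed in Section 3, and Section 4 explains how to compute their ingredients. Our guarantees are in Section 5, and Section 6 evaluates the optimal ratio. Longer proofs are in the Supplementary Material.

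### 1.1 Notation and background

**Sets.** The candidate measurements are indexed by $[n]=\{1,\dots,n\}$. A *linear matroid* $\mathcal M$ of rank $r$ is given by an $r\times n$ integer matrix $U$ of full row rank. A set is independent if its columns are linearly independent, and it is a base if it also has size $r$. Uniform, partition and graphic matroids have explicit representations. For laminar and transversal matroids, one can be computed in randomized polynomial time. Restrictions $\mathcal M|\mathcal E$ and contractions $\mathcal M/\mathcal R$ are again linear. We always discard elements that lie in no base. The convex hull of the indicator vectors of bases is denoted by $\mathcal P$.

**Operators and matrices.** Let $K\succeq0$ be the kernel matrix of the candidates, divided by the noise variance. Then $K_{ij}=\langle v_i,v_j\rangle$, where the $v_i$ are rescaled feature vectors in the reproducing kernel Hilbert space. Only their span matters, so we identify them with the columns of a Cholesky factor, $K=V^\top V$. Principal submatrices are written $K_{\mathcal S}$. For $x\in\mathbb R_+^n$, the covariance operator is $C_x=\sum_ix_iv_iv_i^\top$. Products of vectors are entrywise, and $y^x=\prod_iy_i^{x_i}$ with $0^0=1$. We also set
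$$w_i=\log(1+K_{ii}),\qquad W=\max_iw_i,\qquad w_\star=\max_{x\in\mathcal P}\langle w,x\rangle .$$

## 2 Information gain and constrained design

**Information gain and DPPs.** Up to a factor $1/2$, the information gain of $\mathcal S\subseteq[n]$ is
$$f(\mathcal S)=\log\det(I+K_{\mathcal S}).$$
We want to approximate its maximum $\mathrm{OPT}$ over independent sets. After measuring $i$, the posterior kernel is
$$K^i=K-\frac{Ke_ie_i^\top K}{1+K_{ii}},\qquad\text{and}\qquad\det(I+K_{\mathcal S})=(1+K_{ii})\det(I+K^i_{\mathcal S\setminus i})\ \text{ for } i\in\mathcal S.\tag{1}$$

For $y>0$ and $Y=\operatorname{diag}(y)$, the matrix
$$H=Y^{1/2}U^\top(UYU^\top)^{-1}UY^{1/2}\tag{2}$$
is an orthogonal projector. The DPP with correlation kernel $H$ is a random base $\mathcal S$ with $\mathbb P(\mathcal T\subseteq\mathcal S)=\det H_{\mathcal T}$. Given $i\in\mathcal S$, the set $\mathcal S\setminus i$ is the DPP whose kernel is the projector $H^i=H-He_ie_i^\top H/H_{ii}$; see Lyons [2003].

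**The threshold.** For $c\ge0$ and $\kappa\in(0,\infty]$, define
$$\psi(c)=\min_{z>0}\ \big[z-1-\log z+\log(1+cz)\big],\qquad\alpha(\kappa)=\inf_{0<c\le\kappa^2}\frac{\psi(c)}{\log(1+c)},\tag{3}$$
and $\alpha=\alpha(\infty)$. The function $\psi$ is the Shannon transform of the Marchenko–Pastur law [Verdú and Shamai, 1999].

**Previous work on maximizing determinants.** Improvements on $1-1/e$ are known when the curvature of $f$ is bounded away from one [Sharma et al., 2015; Sviridenko et al., 2017]. They vanish when the candidates are redundant, as on a fine grid.

Another line of work approximates the determinant itself. Nikolov [2015] obtained a factor $e^r$ under a cardinality constraint, and Li [2024] sharpened the underlying relaxation for matrices of the form $I+K$. Under partition constraints, Nikolov and Singh [2016] estimated the optimal value within $e^r$, without finding a solution. Anari and Oveis Gharan [2017] and Straszak and Vishnoi [2017] extended this approach with stable polynomials. Algorithms that find a solution within a single-exponential factor are recent, both for partition matroids [Sun and Vondrák, 2026; Bansal and Xu, 2026] and for general matroids [arXiv:2612.11506; arXiv:2612.36209]. These guarantees are additive in $f$. Even an additive loss of exactly $r$ improves on $1-1/e$ only when $\mathrm{OPT}>er$.

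To our knowledge, no ratio above $1-1/e$ has been published for arbitrary kernels under a partition constraint.

## 3 A sampling approximation to the design problem

We proceed in three steps. We first define a concave function $F$ on $\mathcal P$. We then show that a DPP with marginals $x$ has expected determinant at least $e^{F(x)}$. Lastly, Algorithm 1 extracts a single base that is almost as good.

**Relaxing to a problem over operators.** The determinant $\det(I+C_x)$ is too optimistic, since $C_x$ can have rank much larger than $r$. We let weights $z$ deflate it, at a price:
$$L(x,z)=\log\det(I+C_{xz})+\sum_ix_i(z_i-1-\log z_i),\qquad F(x)=\min_{z>0}L(x,z).\tag{4}$$
Both terms are nondecreasing in $z_i$ for $z_i\ge1$, so we may take $z\le1$. Let $F_\star=\max_{\mathcal P}F$.

**Lemma 1 (Properties of the relaxation).** *For $x\ge0$,*
$$F(x)=\min_{0\prec A\preceq I}\ \sum_ix_i\log\big(1+\langle v_i,Av_i\rangle\big)-\log\det A+\operatorname{Tr}(A-I).\tag{5}$$
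*The function $F$ is concave. It has a supergradient $g(x)$, entrywise nonincreasing in $x$, with $0\le g_i(x)\le w_i$. Moreover, $F_\star\ge\mathrm{OPT}-r$, and $F_\star\ge\alpha(\kappa)\,\mathrm{OPT}$ if $\max_iK_{ii}\le\kappa^2$.*

The proof is in Section B.1. Problem (5) has the ingredients of the penalized likelihood of Fanuel and Bardenet [2021]: evaluations $\langle v_i,Av_i\rangle$ of a positive operator, a Fredholm determinant and a trace penalty.

**Comparing the Fredholm determinant with a sample.** For positive semi-definite $H$ and $K$, let
$$\chi_{H,K}(t)=\sum_{\mathcal T\subseteq[n]}t^{|\mathcal T|}\det H_{\mathcal T}\det K_{\mathcal T}.\tag{6}$$
When $H$ is a projector, this is the Fredholm series of $\det(I+tK_{\mathcal S})$, averaged over the DPP.

**Theorem 2 (Sampling approximation).** *Let $H$ be as in (2), with diagonal $x$. Then*
$$\log\chi_{H,K}(1)=\log\mathbb E\det(I+K_{\mathcal S})\ge F(x).$$

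Section B.2 derives this from an inequality of Anari and Oveis Gharan [2017]. Two obstacles remain. First, the expectation is inside the logarithm, so a typical sample need not be good. Second, the method of conditional expectations would require evaluating $\chi_{H,K}(1)$, a sum that includes the number of matchings of a bipartite graph as a special case.

**Truncating the Fredholm series.** We get around both obstacles by studying the roots of (6).

**Lemma 3 (Roots of the averaged series).** *Let $H,K\succeq0$.*

1. *There are $\theta_1\ge\dots\ge\theta_n\ge0$ such that $\chi_{H,K}(t)=\prod_j(1+t\theta_j)$.*
2. *If $H_{ii}>0$, replacing $(H,K)$ by $(H^i,K^i)$ does not increase any $\theta_j$.*
3. *If $H\preceq I$, $\max_iK_{ii}\le\Lambda$ and $\sum_iH_{ii}v_iv_i^\top\preceq\Lambda I$, then $\theta_1\le8\Lambda$.*

The proof is in Section B.3. Given $\Lambda>0$ and an order $p\ge1$, define
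$$\pi(\theta)=\int_0^\theta\frac{1-\rho(s)^p}{1+s}\,\mathrm ds,\qquad\rho(s)=\frac{8\Lambda-s}{8\Lambda+1},\qquad\Phi(H,K)=\sum_j\pi(\theta_j).$$
Since $\rho(-1)=1$, the function $\pi$ is a polynomial of degree $p$. By Newton's identities, $\Phi$ depends only on the terms of (6) with $|\mathcal T|\le p$. It can therefore be computed with $n^{p+O(1)}$ operations.

> **Algorithm 1.** Rounding with a truncated Fredholm series.
>
> **procedure** Round$(H,K,\Lambda,p)$
> 1. Set $\mathcal S=\emptyset$.
> 2. Among the $i$ with $H_{ii}>0$, pick one maximizing $\log(1+K_{ii})+\Phi(H^i,K^i)$.
> 3. Add $i$ to $\mathcal S$ and replace $(H,K)$ by $(H^i,K^i)$.
> 4. If $H\ne0$, go to step 2. Otherwise **return** $\mathcal S$.

**Theorem 4 (Rounding).** *Let $H$ be as in (2), with diagonal $x$. Assume that $\max_iK_{ii}\le\Lambda$ and $C_x\preceq\Lambda I$. Then Algorithm 1 returns a base with*
$$f(\mathcal S)\ge F(x)-e^{-p/(8\Lambda+1)}\operatorname{Tr}C_x .$$

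The proof is in Section B.4. Algorithm 1 is the usual greedy rule with a look-ahead term $\Phi$. Approximating a function of the roots from a few coefficients is an idea we borrow from Barvinok [2016] and, for interlacing families, from Anari et al. [2018]. What is specific here is that the truncation error is monotone in the roots, and the roots can only decrease. The error is thus paid once instead of at every step, and a constant order $p$ is enough.

## 4 Implementation

To evaluate $F$, we alternate between the variables of (4) and (5). Starting from $z^0=\mathbf 1$, set
$$A^t=(I+C_{xz^t})^{-1},\qquad z_i^{t+1}=\frac1{1+\langle v_i,A^tv_i\rangle}.\tag{7}$$
This plays the role of the Picard iterations of Mariet and Sra [2015] and Fanuel and Bardenet [2021]. Its fixed point equation is familiar from deterministic equivalents in random matrix theory [Hachem et al., 2007].

**Proposition 5 (Picard iteration).** *Let $x\in\mathcal P$ and $\gamma>0$. For some $t\le nW/\log(1+\gamma)$, we have $z^{t+1}\le z^t\le(1+\gamma)z^{t+1}$. For any such $t$, the objective of (5) at $A^t$ is at most $F(x)+\gamma rW$.*

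The proof is in Section B.1. For fixed $A^t$, the objective of (5) is an affine upper bound on $F$ with slopes in $[0,W]$. It therefore provides a $\gamma rW$-supergradient at $x$. After $N$ steps, projected supergradient ascent on $\mathcal P$ has error at most $\gamma rW+nW/\sqrt N$. It remains to match the marginals, which is a standard scaling problem [Forster, 2002].

**Lemma 6 (Scaling).** *Given $x\in\mathcal P$ and $\delta>0$, one can find $H$ as in (2) with $\|\operatorname{diag}H-x\|_1\le\delta$, in time polynomial in the input size and $1/\delta$.*

*Proof.* Consider $u\mapsto\log\det(U\operatorname{diag}(e^u)U^\top)-\langle x,u\rangle$. It is nonnegative by the Cauchy–Binet formula, since $U$ is integer and $x$ is an average of bases. Its gradient is $\operatorname{diag}H-x$, where $y=e^u$. Its Hessian is $\operatorname{diag}(H_{ii})-H\circ H\preceq I$. Each unit gradient step thus decreases it by half the squared gradient norm or more. Starting from $u=0$, the gradient norm falls below $\delta/\sqrt n$ within $1+2n\delta^{-2}\log\det(UU^\top)$ steps. ∎

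> **Algorithm 2.** Design for a kernel with $\max_iK_{ii}\le\kappa^2$.
>
> **procedure** Design$(K,U,\kappa,\delta)$
> 1. Choose $\Lambda\ge\kappa^2$, then $p$, so that $\log(1+\Lambda)/\Lambda$ and $e^{-p/(8\Lambda+1)}$ are both at most $\delta/(4+4\kappa^2)$.
> 2. Using (7) and Lemma 6, find $H$ whose diagonal $x$ satisfies $F(x)\ge F_\star-\delta W/2$.
> 3. Let $\Pi$ project onto the eigenvectors of $C_x$ with eigenvalue at most $\Lambda$.
> 4. **return** Round$(H,V^\top\Pi V,\Lambda,p)$.

Algorithm 1 is exact on rational inputs. The other steps need only polynomially many bits of precision, since changing $K$ to $K'$ changes $f$ and $F$ by at most $n\|K-K'\|_{op}$.

## 5 Theoretical guarantees

**Bounded kernels.** We begin with the guarantee for Algorithm 2, proved in Section B.4.

**Proposition 7.** *For fixed $\kappa<\infty$ and $\delta>0$, Algorithm 2 runs in polynomial time and returns a base with $f(\mathcal S)\ge F_\star-\delta w_\star$.*

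**Arbitrary kernels.** The next theorem is our main result. Its running time does not depend on any bound on the kernel.

**Theorem 8 (Approximation of the maximum information gain).** *For every $\epsilon>0$, there is a deterministic polynomial-time algorithm that, given a rational $K\succeq0$ and a linear matroid, returns a base with*
$$f(\mathcal S)\ge F_\star-\epsilon\,\mathrm{OPT}\ge(\alpha-\epsilon)\,\mathrm{OPT}.$$
*If $\max_iK_{ii}\le\kappa^2$, then $f(\mathcal S)\ge(\alpha(\kappa)-\epsilon)\,\mathrm{OPT}$.*

The proof, in Section B.5, reduces to Proposition 7 in three stages. We first select a few elements greedily, until $w_\star$ is comparable with $\mathrm{OPT}$. We then split the candidates into well-separated ranges of $w_i$. Within each range, we use a power of the operator $A$ of (5) to make the kernel bounded.

As a by-product, for well-conditioned matrices we find a solution within essentially the factor that Nikolov and Singh [2016] obtained for the value.

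**Corollary 9.** *Fix $\epsilon>0$ and $c\ge1$. Given a linear matroid and $M\succ0$ with condition number at most $c$, one can find in polynomial time a base with $\det M_{\mathcal S}\ge(e+\epsilon)^{-r}\max_{\mathcal B}\det M_{\mathcal B}$, where the maximum is over bases.*

*Proof.* Rescale so that $I\preceq M\preceq2cI$, and take $K=M-I$. Then $\mathrm{OPT}\le r\log(2c)$ and $F_\star\ge\mathrm{OPT}-r$. Apply Theorem 8 with a small enough accuracy parameter. ∎

**Optimality of the ratio.** The ratio of Theorem 8 cannot be improved, even for the simplest linear matroids.

**Theorem 10 (Matching hardness).** *Let $\kappa\in(0,\infty]$ and $\epsilon>0$. It is NP-hard to approximate $\mathrm{OPT}$ within $\alpha(\kappa)+\epsilon$ on instances with $\max_iK_{ii}\le\kappa^2$ and a uniform matroid.*

The proof is in Section C.

## 6 Evaluation of the threshold

The minimizer in (3) satisfies $z(1+cz)=1$. In terms of $z\in(0,1)$, we thus have $c=(1-z)/z^2$ and
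$$\frac{\psi(c)}{\log(1+c)}=\frac{z-1-2\log z}{\log(1-z+z^2)-2\log z}.$$
The function $h_a(z)=\psi(c)-a\log(1+c)$ satisfies
$$h_a(1)=0,\qquad h_a'(z)=\frac{(z-2)(z^2-z+1-a)}{z(1-z+z^2)}.$$
For $3/4<a<1$, it decreases, increases, and then decreases to zero. Hence $\{h_a<0\}$ is an interval, and the ratio is unimodal. For $a=0.7861$, the local minimum is at $z=0.31$, where $h_a\approx2.2\cdot10^{-4}>0$. The ratio at that point is below $0.7863$. Therefore $0.7861\le\alpha\le0.7863$.

| $\kappa^2$ | $0.1$ | $1$ | $2$ | $6$ | $\ge7.2$ |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | $0.959$ | $0.837$ | $0.807$ | $0.787$ | $0.786$ |

## 7 Discussion

We have determined the best polynomial-time approximation ratio for the information gain under linear matroid constraints. Three limitations deserve mention. First, we need a rational representation of the matroid, because the rounding relies on a DPP supported on its bases. We do not know whether $\alpha$ is achievable for all matroids. Second, the degree of the running time grows quickly with $1/\epsilon$, and we have not tested whether small orders $p$ are useful in practice. Third, each measurement must be scalar. Vector-valued measurements can encode maximum coverage, for which $1-1/e$ is optimal [Feige, 1998].

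It would also be interesting to remove the bound on the condition number in Corollary 9. This would require controlling the roots $\theta_j$ near zero, where $\log\theta$ has no uniform polynomial approximation.

---

# Supplementary Material

**Roadmap.** Section A states the published results that we use. Section B proves the algorithmic statements, and Section C proves Theorem 10.

## A Useful technical results

A real polynomial is *stable* if it is zero, or has no root with all coordinates in the open upper half-plane. The facts (S1)–(S4) can be found in Anari and Oveis Gharan [2017, Section 2] and Wagner [2011].

- **(S1)** If $B$ is symmetric and all $A_i\succeq0$, then $\det(B+\sum_iz_iA_i)$ is stable.
- **(S2)** Stability is preserved by products, by fixing a variable to a real value, and by $1-t\partial_y\partial_z$ for $t\ge0$.
- **(S3)** If $P$ is multiaffine and stable, then $\partial_yP\,\partial_zP\ge P\,\partial_y\partial_zP$ at every real point, for any distinct variables $y,z$ [Brändén, 2007].
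- **(S4)** If $P_0(s)+\omega P_1(s)$ is stable in $(s,\omega)$, with $P_0,P_1$ monic of degrees $n$ and $n-1$, then the roots of $P_1$ interlace those of $P_0$.
- **(S5)** [Anari and Oveis Gharan, 2017, Theorem 1.1] Let $P,Q$ be multiaffine and stable, with nonnegative coefficients $P_{\mathcal S},Q_{\mathcal S}$. For $x\in[0,1]^n$,
$$\sum_{\mathcal S}P_{\mathcal S}Q_{\mathcal S}\ge x^x(1-x)^{1-x}\,\inf_{y>0}\frac{P(y)}{y^x}\,\inf_{y>0}\frac{Q(y)}{y^x}.$$

We also need three results of a different kind.

- **Exchange** [Brualdi, 1969]. For bases $\mathcal B,\mathcal O$ of a matroid, there is a bijection $\sigma:\mathcal B\to\mathcal O$ such that $(\mathcal O\setminus\sigma(i))\cup\{i\}$ is a base for every $i\in\mathcal B$.
- **Label cover** [Raz, 1998; Feige, 1998]. An instance is a simple biregular bipartite graph with a map $\pi_{ab}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge $ab$ if $\pi_{ab}$ sends the label of the left vertex $a$ to that of the right vertex $b$. For every $\delta>0$, with degrees and alphabet depending only on $\delta$, it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a fraction $\delta$ of the edges.
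- **Concentration** [Meckes, 2019, Theorem 5.17]. Let $Y$ be a function of independent Haar matrices in $SO(m)$, $\ell$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\mathbb P(Y\ge\mathbb EY+t)\le e^{-(m-2)t^2/(24\ell^2)}$.

## B Deferred proofs

### B.1 The relaxation and the Picard iteration

*Proof of Lemma 1.* Define
$$J(x,z,A)=\sum_ix_i\big[z_i(1+\langle v_i,Av_i\rangle)-1-\log z_i\big]-\log\det A+\operatorname{Tr}(A-I).$$
Its minimum over $A$ is $L(x,z)$, attained at $(I+C_{xz})^{-1}\preceq I$. Its minimum over $z$ is the objective of (5), attained at $z_i=1/(1+\langle v_i,Av_i\rangle)$. This proves (5). In particular, $F$ is a minimum of affine functions with slopes in $[0,w_i]$.

By Cauchy–Binet, $L(x,z)$ is convex in $u=\log z$, and
$$\partial_{u_i}L=x_i\big[z_i(1+\langle v_i,(I+C_{xz})^{-1}v_i\rangle)-1\big].\tag{8}$$
The map $z^t\mapsto z^{t+1}$ in (7) is nondecreasing in both $z^t$ and $x$. As $z^1\le z^0$, the iterates decrease. They stay above $e^{-w_i}$, so they converge to a fixed point $z^\infty$. By (8), this point minimizes $L(x,\cdot)$. The corresponding $A$ attains (5), so $g_i(x)=-\log z_i^\infty$ is a supergradient. It is nonincreasing in $x$, because every iterate is nondecreasing in $x$.

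Let $\mathcal O$ be an optimal base, in any order. Let $c_j\le K_{jj}$ be the posterior variance of $j\in\mathcal O$ given the earlier elements, so that $\mathrm{OPT}=\sum_j\log(1+c_j)$. For $z\le1$, with all indices ranging over $\mathcal O$,
$$\log\det\Big(I+\sum_jz_jv_jv_j^\top\Big)=\sum_j\log\Big(1+z_jv_j^\top\big(I+\sum_{i<j}z_iv_iv_i^\top\big)^{-1}v_j\Big)\ge\sum_j\log(1+z_jc_j).$$
Hence $F_\star\ge\sum_j\psi(c_j)\ge\alpha(\kappa)\mathrm{OPT}$. The formulas of Section 6 give $\psi(c)-\log(1+c)=z-1-\log(1-z+z^2)\ge-1$, so $F_\star\ge\mathrm{OPT}-r$. ∎

*Proof of Proposition 5.* The nonnegative numbers $\log(z_i^t/z_i^{t+1})$ sum to at most $nW$ over all $i$ and $t$. This gives the first claim. At such a $t$, the derivative (8) lies in $[0,\gamma x_i]$, while $0\le\log(z_i^t/z_i^\infty)\le W$. By convexity, $L(x,z^t)\le F(x)+\gamma rW$. The objective of (5) at $A^t$ is at most $J(x,z^t,A^t)=L(x,z^t)$. ∎

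### B.2 Sampling approximation of the Fredholm determinant

*Proof of Theorem 2.* Apply (S5) to
$$P(y)=\mathbb E\prod_{i\in\mathcal S}y_i,\qquad Q(y)=\det\big(I+\operatorname{diag}(y)(I+K)\big).$$
Both are stable by (S1), since $P(y)=\det(\sum_iy_iu_iu_i^\top)$ when $H$ is the Gram matrix of $u_1,\dots,u_n\in\mathbb R^r$. The left side of (S5) is $\mathbb E\det(I+K_{\mathcal S})$. Jensen's inequality gives $P(y)\ge y^x$.

With $s_i=y_i/(1+y_i)$, we have $Q(y)=\det(I+C_s)\prod_i(1+y_i)$. Therefore
$$\log\frac{x^x(1-x)^{1-x}Q(y)}{y^x}=\log\det(I+C_s)+\sum_i\Big[x_i\log\frac{x_i}{s_i}+(1-x_i)\log\frac{1-x_i}{1-s_i}\Big].$$
Dropping the indices with $x_i=0$ can only decrease the right side. For the others, use $(1-x_i)\log\frac{1-x_i}{1-s_i}\ge s_i-x_i$ and set $z_i=s_i/x_i$. The right side is then at least $L(x,z)\ge F(x)$. ∎

Together with Lemma 6 and the continuity of $F$, Theorem 2 implies
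$$F_\star\le\mathrm{OPT}.\tag{9}$$

### B.3 Proof of Lemma 3

**Real roots.** This part is a standard argument for mixed determinants [Borcea and Brändén, 2008]. Let $\mathcal D_t$ apply $\prod_i(1-t\partial_{y_i}\partial_{z_i})$ and then set $y=z=0$. Expanding in principal minors gives
$$P_K(s):=s^n\chi_{H,K}(-1/s)=\mathcal D_1\Big[\det(I+\operatorname{diag}(y)H)\,\det\Big(sI+\sum_iz_iv_iv_i^\top\Big)\Big].$$
By (S1) and (S2), this monic polynomial is real-rooted. It has no negative root, since $\chi_{H,K}>0$ on $\mathbb R_+$. Its roots are the $\theta_j$.

**Monotonicity.** For a unit vector $u$ and $c\in[0,1]$, let $K(c)=V^\top(I-cuu^\top)V$. Add $\omega uu^\top$ inside the second determinant above. The result is stable in $(s,\omega)$ and equals $P_K(s)+\omega P_{K(1)}(s)/s$. By (S4), the roots $\theta'_j$ of $P_{K(1)}$ satisfy
$$\theta_1\ge\theta'_1\ge\theta_2\ge\dots\ge\theta_n\ge\theta'_n=0.$$
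Principal minors of $K(c)$ are affine in $c$, so $P_{K(c)}=(1-c)P_K+cP_{K(1)}$. The $j$-th root of this polynomial lies in $[\theta'_j,\theta_j]$. Indeed, it changes sign on that interval when the inequalities are strict, and the general case follows by perturbing the roots. Thus no root increases from $K$ to $K(c)$.

The update $K\mapsto K^i$ has this form, with $u=v_i/\|v_i\|$ and $c=K_{ii}/(1+K_{ii})$, and is trivial if $v_i=0$. The update $H\mapsto H^i$ has this form with $c=1$. Since (6) is symmetric in $H$ and $K$, part 2 follows.

**Largest root.** We adapt the barrier method of Marcus et al. [2015]. Fix $0\le t\le1/(8\Lambda)$. It suffices to show that $\chi_{H,K}(-t)>0$. Define the multiaffine stable polynomials
$$Q_0=\det(I+\operatorname{diag}(y)H)\det\Big(I+\sum_jz_jv_jv_j^\top\Big),\qquad Q_i=(1-t\partial_{y_i}\partial_{z_i})Q_{i-1}\big|_{y_i=z_i=0},$$
so that $Q_n=\chi_{H,K}(-t)$. Let $o$ be the point with $y_j=-1/2$ and $z_j=-H_{jj}/(2\Lambda)$. We prove by induction that $Q_i>0$ on the orthant of points $\ge o$, and that
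$$\partial_{y_j}\log Q_i(o)\le2H_{jj},\qquad\partial_{z_j}\log Q_i(o)\le2\Lambda\qquad\text{for }j>i.\tag{10}$$
For $i=0$, both $I+H^{1/2}\operatorname{diag}(y)H^{1/2}$ and $I+\sum_jz_jv_jv_j^\top$ are $\succeq I/2$ on the orthant. This gives both claims.

For the induction step, put $a=1/2$ and $b=H_{ii}/(2\Lambda)$. With $\bar y=y_i+a$ and $\bar z=z_i+b$, write
$$Q_{i-1}=Q^\circ\cdot(1+\beta\bar y+\gamma\bar z+\mu\bar y\bar z),$$
where $Q^\circ>0$ and $\beta,\gamma,\mu$ are functions of the remaining variables on their orthant. Positivity for all $\bar y,\bar z\ge0$ forces $\beta,\gamma,\mu\ge0$. By (S3), $\mu\le\beta\gamma$, and $\beta,\gamma$ are nonincreasing in each variable. Hence (10) gives $\beta\le2H_{ii}$ and $\gamma\le2\Lambda$ on the whole orthant. Now
$$Q_i=Q^\circ\cdot\big(1+a\beta+b\gamma+(ab-t)\mu\big),\tag{11}$$
which is positive because $t\mu\le4t\Lambda H_{ii}\le1/2$.

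The factor $Q^\circ$ satisfies (10) by induction. It remains to check that the bracket in (11) has a nonpositive derivative at $o$ in each remaining variable. Denote that derivative by a prime. If $\gamma(o)=0$, then $\gamma$ and $\mu$ vanish on the orthant, and the derivative is $a\beta'\le0$.

Otherwise, apply (S3) to $\bar y$ and the variable in question, at $\bar y=0$ and $\bar z=\zeta$:
$$(1+\gamma\zeta)(\beta'+\mu'\zeta)\le(\beta+\mu\zeta)\gamma'\zeta\qquad\text{for all }\zeta\in\mathbb R.$$
Comparing leading coefficients gives $\gamma\mu'\le\mu\gamma'\le0$. Taking $\zeta=-1/(2\gamma)$ gives
$$-\mu'\le-2\gamma\beta'-(2\beta-\mu/\gamma)\gamma'\le-2\gamma\beta'-2\beta\gamma'.$$
Since $2t\gamma\le a$ and $2t\beta\le b$, we get $-t\mu'\le-a\beta'-b\gamma'$. The derivative of the bracket is therefore at most $ab\mu'\le0$. ∎

### B.4 Rounding

*Proof of Theorem 4.* Let $e(\theta)=\log(1+\theta)-\pi(\theta)$. We have $e(0)=0$ and $0\le e'\le e^{-p/(8\Lambda+1)}$ on $[0,8\Lambda]$. Write
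$$\log\chi_{H,K}(1)=\Phi(H,K)+E(H,K),\qquad E(H,K)=\sum_je(\theta_j).$$
By Lemma 3, the roots stay in $[0,8\Lambda]$ throughout the algorithm. Moreover, $E(H^i,K^i)\le E(H,K)$ for every $i$ with $H_{ii}>0$.

Suppose the current projector has rank $k\ge1$. Its DPP has exactly $k$ points, so (1) gives
$$\chi_{H,K}(1)=\sum_{i:H_{ii}>0}\frac{H_{ii}}k\,(1+K_{ii})\,\chi_{H^i,K^i}(1).$$
The weights $H_{ii}/k$ sum to one. Hence some $i$ satisfies $(1+K_{ii})\chi_{H^i,K^i}(1)\ge\chi_{H,K}(1)$, and for that $i$,
$$\log(1+K_{ii})+\Phi(H^i,K^i)\ge\Phi(H,K)+E(H,K)-E(H^i,K^i)\ge\Phi(H,K).$$
The element picked by the algorithm does at least as well. We sum over the $r$ steps and use $\Phi(0,\cdot)=0$. In terms of the initial pair,
$$f(\mathcal S)\ge\Phi(H,K)\ge\log\chi_{H,K}(1)-e^{-p/(8\Lambda+1)}\sum_j\theta_j.$$
Here $\sum_j\theta_j=\sum_iH_{ii}K_{ii}=\operatorname{Tr}C_x$, and Theorem 2 gives the bound. Finally, $\det H_{\mathcal S}$ is the product of the positive pivots, so $\mathcal S$ is a base. ∎

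*Proof of Proposition 7.* Let $\tilde f$ and $\tilde F$ correspond to the kernel $V^\top\Pi V\preceq K$, so that $f\ge\tilde f$. For $z\le1$, Fischer's inequality gives
$$\log\det(I+C_{xz})\le\log\det(I+\Pi C_{xz}\Pi)+\log\det(I+\Pi^\perp C_x\Pi^\perp).$$
The last term is at most $\frac{\log(1+\Lambda)}{\Lambda}\operatorname{Tr}C_x$, so this quantity also bounds $F(x)-\tilde F(x)$. Since $K_{ii}\le(1+\kappa^2)w_i$, we have $\operatorname{Tr}C_x\le(1+\kappa^2)w_\star$. Theorem 4 applies to the projected kernel and yields
$$f(\mathcal S)\ge F_\star-\delta W/2-\delta w_\star/4-\delta w_\star/4\ge F_\star-\delta w_\star.\qquad∎$$

### B.5 Removing the bound on the kernel

We first treat a single range of weights.

**Lemma 11 (One range).** *For fixed $\delta>0$, one can find in polynomial time a base with $f(\mathcal S)\ge F_\star-\delta rW$, for any $K\succeq0$.*

*Proof.* Let $T=10/\delta$. If $W\le T$, apply Proposition 7 and use $w_\star\le rW$. Otherwise, set $\tau=T/W$ and find $x\in\mathcal P$ with $F(x)\ge F_\star-\delta W/2$. Let $(z,A)=(z^t,A^t)$ be given by Proposition 5 with $\gamma=1/(2W+2)$. For $s\in[0,1]$, define
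$$v_i(s)=(z_iA)^{(1-s)/2}v_i,$$
and let $f_s,L_s,F_s$ correspond to these vectors. The original problem is $s=1$.

By Cauchy–Binet in an eigenbasis of $A$, the determinants involved are nonnegative sums of exponentials of affine functions. Hence $f_s(\mathcal S)$ is convex in $s$, and $L_s(x,e^u)$ is jointly convex in $(s,u)$. Since $z_i\langle v_i,Av_i\rangle\le1+\gamma\le2$, we have $f_0(\mathcal S)\le2r$ for every base. Hölder's inequality also gives
$$\|v_i(\tau)\|^2\le(z_i\langle v_i,Av_i\rangle)^{1-\tau}K_{ii}^\tau\le2e^T.$$

We bound $F_\tau(x)$ by the tangent plane of $L_s(x,e^u)$ at $(1,\log z)$. Write
$$L=L(x,z)=-\log\det A+\sum_ix_i(z_i-1-\log z_i).$$
At that point,
$$\partial_sL_s=-\operatorname{Tr}[(I-A)\log A]-\sum_ix_iz_i\langle v_i,Av_i\rangle\log z_i\le L+r+\gamma rW,$$
and $\partial_{u_i}L_s\in[0,\gamma x_i]$. By Section B.1, $L_\tau(x,e^u)$ has a minimizer with $u_i\ge-\log(1+2e^T)\ge-W-2$. Therefore
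$$F_\tau(x)\ge L-(1-\tau)(L+r+\gamma rW)-\gamma r(W+2)\ge\tau F(x)-2r.$$

Apply Proposition 7 to the vectors $v_i(\tau)$, with $\kappa^2=2e^T$ and accuracy $1/(T+2)$. The error is at most $r$, so we obtain a base with $f_\tau(\mathcal S)\ge\tau F(x)-3r$. Convexity gives $\tau f\ge f_\tau-f_0$, and so
$$f(\mathcal S)\ge F(x)-5r/\tau\ge F_\star-\delta rW.\qquad∎$$

Next, we separate the ranges with the shifting technique of Hochbaum and Maass [1985].

**Lemma 12 (All ranges).** *For a fixed integer $m\ge2$, one can find in polynomial time an independent set with $f(\mathcal S)\ge F_\star-11w_\star/m$, for any $K\succeq0$.*

*Proof.* For a shift $s\in[m]$, let $W_b=m^{s+bm}$ and
$$\mathcal E_0=\{i:w_i<W_0\},\qquad\mathcal E_b=\{i:mW_{b-1}\le w_i<W_b\}\quad(b\ge1).$$
Let $F_b$, $w^b_\star$ and $r_b$ be the values of $F_\star$, $w_\star$ and $r$ for $\mathcal M|\mathcal E_b$.

Different shifts omit disjoint sets of elements. If $x$ maximizes $F$, the elements omitted by some shift therefore satisfy $\sum x_iw_i\le w_\star/m$. We try all shifts and analyze that one. By Lemma 1, $F$ is nondecreasing and subadditive, with slopes at most $w_i$. Hence
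$$\sum_bF_b\ge F_\star-w_\star/m.$$

The greedy algorithm for linear weights shows that $w_\star=\int_0^\infty\operatorname{rank}\{i:w_i>t\}\,\mathrm dt$. In the same formula for $\mathcal E_b$ with $b\ge1$, the integrand is constant on $[0,2W_{b-1})$. So $w^b_\star\le2\int_{W_{b-1}}^{W_b}\operatorname{rank}\{i:w_i>t\}\,\mathrm dt$, and
$$\sum_{b\ge0}w^b_\star\le2w_\star.$$

In each nonempty $\mathcal E_b$, we compute an independent set with $f(\mathcal S_b)\ge F_b-w^b_\star/m$. For $b=0$, use Proposition 7. For $b\ge1$, use Lemma 11 with $\delta=m^{-m}$, noting that $r_bW_b\le m^{m-1}w^b_\star$.

We merge these sets in decreasing order of $b$. Suppose the current set $\mathcal R$ has $k_b$ elements, and add a maximal $\mathcal S'\subseteq\mathcal S_b$ that keeps it independent. If $k_b=0$, nothing is lost. Otherwise, at most $k_b$ elements are left out, so $f(\mathcal S')\ge f(\mathcal S_b)-k_bW_b$.

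Conditioning on $\mathcal R$ changes $K_{\mathcal S'}$ by a matrix of rank at most $k_b$. By Weyl's inequality, this costs at most the contribution of the $k_b$ largest eigenvalues. Using concavity and $K_{ii}\le e^{W_b}w_i$,
$$f(\mathcal R)+f(\mathcal S')-f(\mathcal R\cup\mathcal S')\le k_b\log\Big(1+\frac{e^{W_b}w^b_\star}{k_b}\Big)\le k_b(W_b+\log m)+\frac{w^b_\star}m.$$
As $\log m\le W_b$, the merge gains at least $f(\mathcal S_b)-3k_bW_b-w^b_\star/m$.

Each element $i$ of the final set contributes to $\sum_bk_bW_b$ the sum of the $W_b$ below its own range, which is at most $2w_i/m$. Thus $\sum_bk_bW_b\le2w_\star/m$. The total loss is at most $(1+2+6+2)w_\star/m$. ∎

The last stage is a deterministic variant of the residual random greedy preprocessing of Buchbinder et al. [2015].

*Proof of Theorem 8.* Let $\eta=\epsilon/3$. Let $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT}]$ be twice the value of the greedy solution. For an independent set $\mathcal R$, the *residual instance* consists of $\mathcal M/\mathcal R$ and the posterior kernel given $\mathcal R$. Let $F_{\mathcal R}$ be its relaxation, $G(\mathcal R)$ the maximum of that relaxation, and $w_i(\mathcal R)$ its weights. By (9), $G(\mathcal R)\le\Gamma$.

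We claim that every base $\mathcal B$ of $\mathcal M/\mathcal R$ satisfies
$$\sum_{i\in\mathcal B}\big[w_i(\mathcal R)+G(\mathcal R\cup i)-G(\mathcal R)\big]\ge-G(\mathcal R).\tag{12}$$
Write a maximizer $x$ of $F_{\mathcal R}$ as an average of bases, and apply the exchange property to each. This yields vectors $y^i\ge0$, $i\in\mathcal B$, that sum to $x$, with $x-y^i$ in the base polytope of $\mathcal M/(\mathcal R\cup i)$. Since $\det(I+v_iv_i^\top+C)\ge\det(I+C)$ for $C\succeq0$, we have $w_i(\mathcal R)+F_{\mathcal R\cup i}\ge F_{\mathcal R}$. The left side of (12) is thus at least $\sum_i[F_{\mathcal R}(x-y^i)-F_{\mathcal R}(x)]$. The supergradient is nonincreasing, so
$$F_{\mathcal R}(x)-F_{\mathcal R}(x-y^i)\le F_{\mathcal R}\Big(\sum_{j\le i}y^j\Big)-F_{\mathcal R}\Big(\sum_{j<i}y^j\Big).$$
These bounds telescope to $G(\mathcal R)$, which proves (12).

Start from $\mathcal R=\emptyset$. As long as the residual instance has a base of weight above $\Gamma/\eta$, inequality (12) provides an element $i$ with
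$$(1+\eta)w_i(\mathcal R)+G(\mathcal R\cup i)\ge G(\mathcal R).$$
We evaluate $G$ within $\eta W/r$, as in Section 4, and add to $\mathcal R$ the element with the largest estimated left side. The quantity $(1+\eta)f(\mathcal R)+G(\mathcal R)$ then decreases by at most $\eta W/r$ per step.

The loop stops within $r$ steps. Since $W\le\mathrm{OPT}$, at that point
$$f(\mathcal R)+G(\mathcal R)\ge F_\star-2\eta\,\mathrm{OPT},$$
and the residual instance has $w_\star\le2\,\mathrm{OPT}/\eta$. Apply Lemma 12 to it with $m=\lceil22/\eta^2\rceil$, add the result to $\mathcal R$, and complete to a base. Its value is at least $F_\star-3\eta\,\mathrm{OPT}$. Lemma 1 gives the remaining claims. ∎

## C Optimality of the ratio

We place generic orthonormal bases on a set system in the style of Feige [1998]. Such systems were used for concave coverage problems by Barman et al. [2021].

**The set system.** Take a label cover instance with $q$ left vertices. Let $\mathcal U$ be the set of pairs $(b,\omega)$, where $b$ is a right vertex and $\omega$ maps $\Sigma$ to the neighbors of $b$. For each left vertex $a$ and label $\sigma$, define
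$$\mathcal A_{a,\sigma}=\{(b,\omega):\ b\sim a,\ \omega(\pi_{ab}(\sigma))=a\}.$$
We index these $q|\Sigma|$ sets by $i$. Each has size $|\mathcal U|/q$. This size, and the number of sets containing a given element, are bounded in terms of $\delta$. A satisfying labeling gives $q$ sets that partition $\mathcal U$. Below, $\mathbb E_u$ is the uniform average over $\mathcal U$.

**Lemma 13.** *Assume that no labeling satisfies more than a fraction $\delta$ of the edges. Let $z\ge0$ and $\nu>0$ be indexed by the sets. With $Z_u=\sum_{i:u\in\mathcal A_i}z_i$ and $\bar z=\sum_iz_i/q$,*
$$\mathbb E_u\log(1+Z_u)\le\log\Big(1+\frac1q\sum_iz_i\nu_i\Big)+\frac1q\sum_i(\nu_i-1-\log\nu_i)+4\sqrt{\delta\bar z}.$$

*Proof.* Consider first a family of $\tau q$ sets, viewed as a list of labels for each left vertex. Let $\lambda_{b\beta}$ be the fraction of neighbors of $b$ whose list contains a preimage of $\beta$, and let $\mu_b=\max_\beta\lambda_{b\beta}$.

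Label each $b$ by a maximizer, and each $a$ by a random element of its list. For $\ell>0$, at most a fraction $\tau/\ell$ of the lists are longer than $\ell$. Hence $\delta\ge(\mathbb E_b\mu_b-\tau/\ell)/\ell$, and optimizing $\ell$ gives $\mathbb E_b\mu_b\le2\sqrt{\tau\delta}$.

The uncovered fraction of the pairs $(b,\cdot)$ is
$$\prod_\beta(1-\lambda_{b\beta})\ge e^{-\sum_\beta\lambda_{b\beta}/(1-\mu_b)}\ge e^{-\sum_\beta\lambda_{b\beta}}-\mu_b.$$
The last step uses $y^{1-\mu}\le y+\mu$ on $[0,1]$, and the bound is trivial if $\mu_b=1$. Since $\mathbb E_b\sum_\beta\lambda_{b\beta}\le\tau$, the uncovered fraction of $\mathcal U$ is at least $e^{-\tau}-2\sqrt{\tau\delta}$.

This bound is convex in $\tau$. Picking each set independently with probability $1-e^{-sz_i}$ therefore gives
$$\mathbb E_ue^{-sZ_u}\ge\mathbb Ee^{-s\sum_iz_iN_i}-2\sqrt{\delta s\bar z},$$
where the $N_i$ are independent Poisson variables with mean $1/q$. From $\log(1+Z)=\int_0^\infty(1-e^{-sZ})e^{-s}\,\mathrm ds/s$, we deduce
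$$\mathbb E_u\log(1+Z_u)\le\mathbb E\log\Big(1+\sum_iz_iN_i\Big)+4\sqrt{\delta\bar z}.$$
To conclude, apply Jensen's inequality to the logarithm of $(1+\sum_iz_iN_i)\prod_i\nu_i^{N_i}$, whose mean is $(1+\sum_iz_i\nu_i/q)\,e^{\sum_i(\nu_i-1)/q}$. ∎

**The design instance.** Fix a rational $c>0$ and an integer $N$. Give each $u\in\mathcal U$ its own $N$ coordinates, and let $d=N|\mathcal U|$ and $m=d/q$. For each $i$, place the columns of a matrix $O_i\in SO(m)$ on the $m$ coordinates of $\mathcal A_i$. These unit vectors of $\mathbb R^d$ are the candidates. The kernel $K$ is $c$ times their Gram matrix, and the matroid is uniform of rank $d$.

**Lemma 14.** *Make the assumption of Lemma 13, with $\delta\le1$, and let the $O_i$ be independent and Haar distributed. Every fixed $\mathcal S$ of size $d$ satisfies*
$$\mathbb Ef(\mathcal S)\le d(\psi(c)+\xi),\qquad\xi=6\delta^{1/4}+|\Sigma|\log(m+1)/m.$$

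*Proof.* Let $\mathcal T\subseteq\mathcal S$ contain $j_i=mt_i$ columns of $O_i$, and let $\tau=|\mathcal T|/d=\sum_it_i/q$. A Gram determinant is the squared norm of an exterior product. By invariance under signed permutations, the exterior product of $j_i$ Haar columns has second moment $I/\binom m{j_i}$. The same is true of $j_i$ distinct random coordinate vectors. Hence $\mathbb E\det K_{\mathcal T}=c^{|\mathcal T|}P$, where $P$ is the probability that independent uniform $j_i$-subsets of the coordinates of the $\mathcal A_i$ are pairwise disjoint.

The number of disjoint choices is the coefficient of $z^j$ in $\prod_u(1+Z_u)^N$. Also $\binom m{j_i}\ge e^{mh(t_i)}/(m+1)$, where $h$ is the binary entropy. So, for any $z\ge0$ that is positive where $t$ is,
$$\frac{\log P}d\le\mathbb E_u\log(1+Z_u)-\frac1q\sum_i\big[t_i\log z_i+h(t_i)\big]+\frac{|\Sigma|\log(m+1)}m.$$
We apply Lemma 13 with
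$$\eta=\delta^{1/4},\qquad\vartheta=\frac1{1-\tau+\eta},\qquad\nu_i=1-(1-\eta)t_i,\qquad z_i=\frac{\vartheta t_i}{\nu_i}.$$
Then $\bar z\le\eta^{-2}$ and $\sum_iz_i\nu_i/q=\vartheta\tau$. Moreover,
$$\nu_i-1-\log\nu_i-t_i\log z_i-h(t_i)=-t_i\log\vartheta-(1-\eta)t_i+(1-t_i)\log\frac{1-t_i}{\nu_i},$$
and the last term is nonpositive. Since $\log(1+\vartheta\tau)-\tau\log\vartheta\le\eta-(1-\tau)\log(1-\tau)$, we obtain, for every $\zeta>0$,
$$\frac{\log P}d\le-\tau-(1-\tau)\log(1-\tau)+\xi\le\zeta-1-(1-\tau)\log\zeta+\xi.$$
Summing over $\mathcal T$ gives $\mathbb E\det(I+K_{\mathcal S})\le e^{d(\zeta-1-\log\zeta+\xi)}(1+c\zeta)^d$. Optimize $\zeta$ and apply Jensen's inequality. ∎

*Proof of Theorem 10.* Fix a rational $c\in(0,\kappa^2]$ and $\varepsilon\in(0,1)$. Choose $\delta$ with $6\delta^{1/4}\le\varepsilon$. If the label cover instance is satisfiable, some $d$ candidates form an orthonormal basis, and $\mathrm{OPT}\ge d\log(1+c)$. We now choose the $O_i$ deterministically so that, in the opposite case, $\mathrm{OPT}\le d(\psi(c)+5\varepsilon)$.

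Let $X_{\mathcal S}$ be the sum of the rank-one projectors onto the selected candidates. Its norm is at most a constant $\Delta$ that bounds the number of sets containing an element. Choose a polynomial $Q$, of degree $k$, within $\varepsilon$ of $\lambda\mapsto\log(1+c\lambda)$ on $[0,\Delta]$. Let $Y_u$ be the trace of the diagonal block of $Q(X_{\mathcal S})$ at $u$. Then
$$\Big|f(\mathcal S)-\sum_uY_u\Big|\le\varepsilon d.$$

Call two sets adjacent if they intersect. The variable $Y_u$ depends only on the sets within distance $k$ of a set containing $u$, and there are boundedly many of those. Greedily color the sets with a bounded number of colors, so that each such neighborhood has distinct colors. Fix an ordering of each set. The colored, ordered neighborhoods then fall into a bounded number of isomorphism types. None of these bounds depends on $N$ or on the instance.

Draw one independent Haar matrix per color, and use it for all sets of that color. Each $Y_u$ has the same law as with fully independent matrices. It is a bounded sum of traces of bounded products of contractions of size $O(N)$, so it is $O(\sqrt N)$-Lipschitz. By concentration, it exceeds its mean by $\varepsilon N$ or more with probability $e^{-\Omega(N^2)}$.

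There are only $2^{O(N)}$ ways to choose a type and a selection of columns in the neighborhood. For a large constant $N$, some choice of matrices therefore satisfies $Y_u<\mathbb EY_u+\varepsilon N$ for all of them at once. We also take $N$ large enough that $\xi\le2\varepsilon$. Rational matrices are dense in $SO(m)$, so the choice can be made rational. It depends only on $c$ and $\varepsilon$, and can be built into the reduction.

With these matrices, Lemma 14 shows that every $\mathcal S$ of size $d$ satisfies
$$f(\mathcal S)\le\sum_u\mathbb EY_u+2\varepsilon d\le d(\psi(c)+5\varepsilon).$$
It is thus NP-hard to achieve any ratio above $(\psi(c)+5\varepsilon)/\log(1+c)$. By continuity of $\psi$, suitable $c$ and $\varepsilon$ bring this arbitrarily close to $\alpha(\kappa)$. ∎
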